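# Learning models on Galton–Watson trees with majority update policy: a square-root law for the number of limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the learning model of Podder and Sarkar on a Galton–Watson tree whose offspring number $N\ge 2$ has law $\chi$. Each agent uses a technology $B$ or $R$, which succeeds with probability $p_B$ or $p_R$ respectively, and then adopts the technology that had more successes among its children. From an i.i.d. start the process converges in law, and its limits are indexed by the fixed points of a function $g_\chi$. If $p_B=p_R$ and the tree is not binary, there are at most three fixed points, as on regular trees. We show that this bound fails for every pair $0<p_R<p_B\le 1$, and we determine by how much. For each such pair, the largest number of fixed points over all laws on $\{2,\dots,M\}$ is of order $\sqrt M$. Our examples have order $\sqrt M$ attractive fixed points, and they undergo at least order $\sqrt M$ discontinuous phase transitions as the success probability of $R$ varies. We also describe where the fixed points can lie. All but one are below $x^*=p_R/(p_B+p_R)$, and these satisfy $\sum_j(x^*-x_j)^2\le C$. Conversely, any even number of points of $(0,x^*)$ with $\sum_j(x^*-x_j)^2\le c$ are exactly the fixed points below $x^*$ for some finitely supported $\chi$. All constants depend only on $p_B$ and $p_R$.

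## 1. Introduction

### 1.1. An overview of the problem

Place an agent at each vertex of an infinite rooted tree. At each time-step, every agent tries out one of two technologies, and then switches to whichever technology produced more successes among its children.

Podder and Sarkar [11] introduced this model on the tree $\mathbb T_m$ in which every vertex has $m$ children. They reduced it to the iteration of a polynomial $g_m$. For $m\ge3$ they analysed the fixed points of $g_m$ in two regimes: when the technologies are equally good, and when $m=3$ and one technology never fails. In both regimes there are at most three fixed points and a single phase transition.

We ask how much of this picture survives when agents have different numbers of children. For equally good technologies it survives. If one technology is better than the other, however slightly, and the worse one sometimes succeeds, then both the number of limits and the number of phase transitions can be arbitrarily large. The number of limits nevertheless obeys a sharp law. With at most $M$ children per vertex the governing polynomial has degree at most $M$, but the largest possible number of its fixed points is of order $\sqrt M$.

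### 1.2. The absolute majority policy on a Galton–Watson tree

An *offspring law* is a probability distribution $\chi=(\chi_m)$ on $\{2,3,\dots\}$, and $N$ denotes a random variable with this law. Let $\mathcal T$ be the corresponding Galton–Watson tree, with root $\phi$. Fix $p_B,p_R,\pi_0\in[0,1]$.

Given $\mathcal T$, the initial states $C_0(v)\in\{B,R\}$ are independent, each being $B$ with probability $\pi_0$. At time $t$ all agents perform independent experiments, and the experiment at $v$ succeeds with probability $p_{C_t(v)}$. The agent at $v$ then compares the number of its successful children in state $B$ with the number in state $R$. Its new state $C_{t+1}(v)$ is the one with the larger count. Ties are settled by independent fair coins.

Let $\nu_t$ be the law of $(C_t(v))_{v\in\mathcal T}$ given $\mathcal T$. Let $\pi_t$ be the probability, averaged over $\mathcal T$, that $C_t(\phi)=B$.

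For $x\in[0,1]$ put
$$a=p_Bx,\qquad b=p_R(1-x).$$
Let $(S_n)$ be the random walk from $0$ whose steps are $+1$, $-1$ and $0$ with probabilities $a$, $b$ and $1-a-b$. Define
$$g_m(x)=\mathbf P[S_m>0]+\tfrac12\mathbf P[S_m=0],\qquad g_\chi=\sum_m\chi_mg_m. \tag{1.1}$$
Thus $g_m(x)$ is the probability that an agent chooses $B$ when its $m$ children are independently in state $B$ with probability $x$. It is the function studied in [11].

### 1.3. Main results

The first theorem holds for all parameters and identifies limits with fixed points.

**Theorem 1.1.** *Let $\chi$ be an offspring law and let $p_B,p_R\in[0,1]$.*

1. *We have $\pi_{t+1}=g_\chi(\pi_t)$, and $\pi_t$ converges to a fixed point $\pi_\infty$ of $g_\chi$.*
2. *To each fixed point $\alpha$ there corresponds a product measure $\nu^\alpha$ on $\{B,R\}^{\mathcal T}$ that is stationary for almost every $\mathcal T$. For each $\pi_0$, almost surely $\nu_t\to\nu^{\pi_\infty}$ weakly.*
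3. *For almost every $\mathcal T$, the proportion of generation $n$ in state $B$ tends to $\alpha$, $\nu^\alpha$-almost surely. In particular, different fixed points give mutually singular limits.*

A fixed point $\alpha$ is *attractive* if $\pi_\infty=\alpha$ for all $\pi_0$ near $\alpha$. For equally good technologies, the fixed points behave as in [11, Theorem 1.4].

**Theorem 1.2.** *Let $p_B=p_R=p$ and $\chi_2<1$. The set of fixed points of $g_\chi$ is either $\{1/2\}$ or $\{\alpha,1/2,1-\alpha\}$ for some $\alpha<1/2$. The values of $p$ for which the second case occurs form an interval containing $1$.*

The remaining theorems are the main contribution of the paper. They assume that
$$0<p_R<p_B\le1,\qquad\text{and we write}\qquad x^*=\frac{p_R}{p_B+p_R}<\frac12. \tag{1.2}$$
Throughout, $c$ and $C$ are positive constants that depend only on $p_B$ and $p_R$ and may change from line to line. We write $A\asymp A'$ when $c\le A/A'\le C$.

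**Theorem 1.3.** *Assume (1.2). For every offspring law $\chi$, the function $g_\chi$ has exactly one fixed point in $[x^*,1]$ and finitely many fixed points $x_1,\dots,x_J$ in $[0,x^*)$. These satisfy*
$$J\le C\,\mathbf E\sqrt N\qquad\text{and}\qquad\sum_{j=1}^J(x^*-x_j)^2\le C.$$

The next two theorems show that both inequalities are optimal up to the constants.

**Theorem 1.4.** *Assume (1.2). For every sufficiently large $M$ there is an offspring law $\chi$ on $\{2,\dots,M\}$ with the following properties.*

1. *The function $g_\chi$ has at least $c\sqrt M$ attractive fixed points.*
2. *Keep $\chi$ and $p_B$ fixed, take $\pi_0=0$, and replace the success probability of $R$ by a variable $r$. Then $r\mapsto\pi_\infty(r)$ has at least $c\sqrt M$ jump discontinuities in $(0,p_R)$.*

**Theorem 1.5.** *Assume (1.2). Let $J\ge2$ be even, and let $0<x_1<\dots<x_J<x^*$ satisfy $\sum_j(x^*-x_j)^2\le c$. Then there is a finitely supported offspring law $\chi$ for which the fixed points of $g_\chi$ in $[0,x^*)$ are exactly $x_1,\dots,x_J$. Those with odd index are attractive and the others are repulsive.*

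By Theorems 1.3 and 1.4, the maximal number of fixed points over laws on $\{2,\dots,M\}$ is $\asymp\sqrt M$, and so is the maximal number of attractive ones.

The extremal laws are finely tuned. Their fixed points below $x^*$ cluster near $x^*$, and the jumps we exhibit occur at values of $r$ very close to $p_R$. For the number of jumps we prove only a lower bound.

**Remark 1.6.** The same functions arise on a regular tree. Let $\chi$ be supported on $\{2,\dots,M\}$. Suppose that at each step every agent of $\mathbb T_M$ draws a fresh copy of $N$ and consults only its first $N$ children. The states then remain i.i.d., and $\pi_{t+1}=g_\chi(\pi_t)$. Theorems 1.2–1.5 therefore apply to this policy as well.

### 1.4. Motivation and related literature

Learning from the outcomes of one's neighbours was studied by Ellison and Fudenberg [8] and by Bala and Goyal [2], and on the integer line in [6] and [3]. Our starting point is [11]. Theorems 1.1 and 1.2 are routine extensions of results there, and we include them to frame the others. For a biased majority rule with a fixed odd sample size, Cruciani, Mimun, Quattropani and Rizzo [7] also find a single threshold. Fixed points of general automata on Galton–Watson trees are studied by Johnson, Podder and Skerman [10].

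Unequal degrees are known to create extra equilibria in other models. Arigapudi, Heller and Schreiber [1] stabilize interior states of sampling best-response dynamics by giving part of the population very large samples. Our examples use the same device. Janson [9] gives degree distributions for which the $k$-core has several phase transitions.

The closest precedent for our construction is in bootstrap percolation. Bollobás, Gunderson, Holmgren, Janson and Przykucki [4] found an offspring law, with weights of order $m^{-2}$, whose recursion is exactly linear. Shapira [12] truncated and perturbed this law to obtain any number of metastable states. We too perturb a law with weights of order $m^{-2}$. In our model, however, Theorem 1.3 rules out an interval of fixed points. Moreover, to reach order $\sqrt M$ we need perturbation estimates that are uniform in the number of fixed points.

The exponent $1/2$ has an analogue in approximation theory. Borwein, Erdélyi and Kós [5] proved that a polynomial of degree $n$, with coefficients of modulus at most $1$ and extreme coefficients of modulus $1$, has $O(\sqrt n)$ real zeros, and that this order is sharp. Their theorem suggested the exponent. It does not apply directly, because the $g_m$ are not powers of one function and our weights must be nonnegative. We use Blaschke products in the half-plane much as they are used in classical proofs of the Müntz–Szász theorem. We know of no earlier example with more than three isolated fixed points for the policy of [11].

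### 1.5. Organization of the paper

Theorem 1.1 is proved in §2. In §3 we express $g_\chi$ through return probabilities of $(S_n)$ and deduce Theorem 1.2. Theorem 1.3 is proved in §4. The main construction and the proof of Theorem 1.4 occupy §5, which ends with an explicit example. Theorem 1.5 is proved in §6.

## 2. Proof of Theorem 1.1

Different vertices have disjoint sets of children, so by induction each $\nu_t$ is a product measure. Let $\pi_t^x(v)$ be the probability, given $\mathcal T$, that $C_t(v)=B$ when $\pi_0=x$. If $v$ has children $v_1,\dots,v_m$, then
$$\pi^x_{t+1}(v)=F_m\big(\pi_t^x(v_1),\dots,\pi_t^x(v_m)\big), \tag{2.1}$$
where $F_m$ is affine in each variable and $F_m(x,\dots,x)=g_m(x)$. A child in state $B$ contributes $0$ or $1$ to the difference of the two counts, while a child in state $R$ contributes $0$ or $-1$. Hence $F_m$ is nondecreasing in each variable. It follows that $g_\chi(x)$ and $\pi_t^x(v)$ are nondecreasing in $x$.

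Let $\mathcal F_t$ be generated by the subtree at $v$ down to depth $t$. Given $\mathcal F_t$, the number $\pi^x_{t+1}(v)$ is a multi-affine function of the variables $\pi_1^x(w)$, where $w$ runs over depth $t$. These variables are independent, with mean $g_\chi(x)$. Therefore
$$\mathbf E\big[\pi^x_{t+1}(v)\mid\mathcal F_t\big]=\pi_t^{g_\chi(x)}(v). \tag{2.2}$$
By induction, $\mathbf E\pi_t^x(v)$ is the $t$-th iterate of $g_\chi$ at $x$. Orbits of a continuous nondecreasing map of $[0,1]$ are monotone and converge to fixed points. This proves (1).

By (2.2), $\pi_t^x(v)$ is a bounded submartingale if $g_\chi(x)\ge x$, and a bounded supermartingale otherwise. So it has an almost sure limit $\pi_\infty^x(v)$. For a fixed point $\alpha$, let $\nu^\alpha$ be the product measure with marginals $\pi_\infty^\alpha(v)$. It is stationary by (2.1). If the orbit of $x=\pi_0$ tends to $\alpha$, then monotonicity in $x$ gives
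$$\mathbf E|\pi_t^x(v)-\pi_t^\alpha(v)|=|\pi_t-\alpha|\to0.$$
This proves (2).

Finally, sample $\mathcal T$ and then a configuration from $\nu^\alpha$. Given the tree down to generation $n$, the states in that generation are i.i.d., each being $B$ with probability $\alpha$. There are at least $2^n$ of them, so Chebyshev's inequality and the Borel–Cantelli lemma give (3). ∎

## 3. Proof of Theorem 1.2

Write $T_n=\mathbf P[N>n]$ and
$$P_n(x)=\mathbf P[S_n=0]=\sum_{0\le k\le n/2}\frac{n!}{k!\,k!\,(n-2k)!}(ab)^k(1-a-b)^{n-2k}, \tag{3.1}$$
and put $U=\sum_{n\ge0}T_nP_n$.

**Lemma 3.1.** *For all $p_B,p_R,x\in[0,1]$,*
$$2g_m(x)-1=(a-b)\sum_{n=0}^{m-1}P_n(x).$$
*Consequently $2g_\chi-1=(a-b)U$ when $a\ne b$, and $g_\chi=1/2$ when $a=b$.*

*Proof.* We have $2g_m-1=\mathbf E\operatorname{sgn}S_m$, and
$$\mathbf E[\operatorname{sgn}S_{n+1}-\operatorname{sgn}S_n]=(a-b)P_n+a\mathbf P[S_n=-1]-b\mathbf P[S_n=1].$$
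Reflecting paths shows that the last two terms cancel. Now sum over $n<m$ and average over $m$. ∎

Let $p_B=p_R=p$. If $p=0$ then $g_\chi\equiv1/2$, so assume $p>0$. Since $a-b=p(2x-1)$, the point $1/2$ is fixed, and a point $x\neq1/2$ is fixed exactly when $pU(x)=1$.

By (3.1), each $P_n$ is symmetric about $1/2$ and nonincreasing on $[1/2,1]$. Also $P_2$ is strictly decreasing there, and $T_2>0$. So $U$, which is finite and continuous on $(1/2,1]$ by Lemma 3.1, is strictly decreasing on that interval. It tends to $U(1/2)\in(0,\infty]$ as $x\downarrow1/2$, and $pU(1)=2g_\chi(1)-1\le1$.

Hence there is exactly one fixed point in $(1/2,1]$ if $pU(1/2)>1$, and none otherwise. By Lemma 3.1, $pU(1/2)=\sum_m\chi_mg_m'(1/2)$. Each $g'_m(1/2)$ is increasing in $p$, by [11, Theorem 4.4]. At $p=1$ the points $0$, $1/2$ and $1$ are all fixed. The theorem follows. ∎

## 4. Proof of Theorem 1.3

From now on we assume (1.2). Put
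$$h_\chi(x)=g_\chi(x)-x,\qquad\eta=1-2x^*,\qquad\kappa=\frac2{p_B+p_R},\qquad\sigma=2p_Bx^*,\qquad d=b-a=\frac{2(x^*-x)}\kappa .$$
Note that $p_R<\sigma<p_B$, and that $a=b=\sigma/2$ at $x^*$.

By Lemma 3.1, $h_\chi>0$ on $[x^*,1/2]$. On $[1/2,1]$ the fixed point equation reads $U(x)=\kappa(x-1/2)/(x-x^*)$. The right side is strictly increasing. The left side is nonincreasing by (3.1), because $ab$ and $1-a-b$ both decrease there. As $h_\chi(1)\le0$, there is exactly one fixed point in $[x^*,1]$. It remains to study $[0,x^*)$.

### 4.1. The return probabilities

Let $\langle\cdot\rangle$ denote the average over $\theta\in[0,\pi]$. Expanding binomially and comparing with (3.1) gives
$$P_n=\langle(1-s)^n\rangle,\qquad s=a+b-2\sqrt{ab}\cos\theta . \tag{4.1}$$
This holds for complex $x$ too, with either square root. For $x\in[0,x^*)$ we have $s=|\sqrt b-\sqrt a\,e^{i\theta}|^2\in(0,2)$, so
$$\sum_{n\ge0}P_n=\langle1/s\rangle=\frac1d,\qquad\sum_{n\ge1}\frac{P_n}n=-\langle\log s\rangle=-\log b. \tag{4.2}$$

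Given that the walk makes $k$ nonzero steps, it ends at $0$ with probability at most $(k+1)^{-1/2}$. Here $k$ is Binomial$(n,a+b)$, so $\mathbf E(k+1)^{-1}\le((n+1)(a+b))^{-1}$. By Jensen's inequality,
$$P_n(x)\le\big(p_R(n+1)\big)^{-1/2}\qquad(0\le x\le1). \tag{4.3}$$
In particular, the second identity in (4.2) extends to $x=x^*$.

Put
$$u=\sqrt b-\sqrt a .$$
This is strictly decreasing in $x$, and $u\asymp d\asymp x^*-x$ on $[0,x^*)$. Markov's inequality for $(b/a)^{S_n/2}$, together with continuity at $x=0$, gives
$$g_n(x)\le\mathbf P[S_n\ge0]\le(1-u^2)^n\qquad(0\le x\le x^*). \tag{4.4}$$

Near $x^*$ we use $u$ as a complex coordinate. Put $\omega=4\sqrt{ab}/(1-u^2)$, so that
$$s=u^2+4\sqrt{ab}\,\sin^2\tfrac\theta2,\qquad1-s=(1-u^2)\big(1-\omega\sin^2\tfrac\theta2\big). \tag{4.5}$$
At $u=0$ we have $\omega=2\sigma\in(0,2)$. We may therefore fix $\rho\in(0,1/2)$ such that the following hold on a neighbourhood of the disc $|u|\le\rho$:

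- $x$, $\sqrt a$ and $\sqrt b$ are analytic functions of $u$;
- $\sqrt a$ and $\sqrt b$ are nonzero, with arguments in $[-\pi/8,\pi/8]$;
- $|1-\omega|\le1-c$.

The last property gives
$$|1-\omega y|\le1-y+y|1-\omega|\le1-cy\qquad(0\le y\le1). \tag{4.6}$$
Let $\mathcal A$ be the set of functions of $u$ that are analytic near the disc $|u|\le\rho$ and real for real $u$. Write $|\cdot|_\rho$ for the supremum norm on the disc.

**Lemma 4.1.** *Let $q=(\pi\omega)^{-1/2}$. For $n\ge1$ and $|u|\le\rho$,*
$$P_n=q\,n^{-1/2}(1-u^2)^n(1+\mathcal E_n),$$
*where $\mathcal E_n\in\mathcal A$, $|\mathcal E_n|_\rho\to0$ and $n|\mathcal E_n-\mathcal E_{n+1}|_\rho\to0$.*

*Proof.* Let $Q_n=\langle(1-\omega\sin^2\frac\theta2)^n\rangle$, so that $\mathcal E_n=\sqrt n\,Q_n/q-1$. Substituting $\theta=2y/\sqrt n$ gives
$$\sqrt n\,Q_n\to\frac2\pi\int_0^\infty e^{-\omega y^2}dy=q,\qquad n^{3/2}(Q_n-Q_{n+1})\to\frac2\pi\int_0^\infty\omega y^2e^{-\omega y^2}dy=\frac q2 .$$
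Both limits are uniform in $u$, since by (4.6) the integrands are dominated by $C(1+y^2)e^{-cy^2}$. Finally,
$$qn(\mathcal E_n-\mathcal E_{n+1})=n^{3/2}(Q_n-Q_{n+1})-n(\sqrt{n+1}-\sqrt n)\,Q_{n+1}\to\frac q2-\frac q2=0 .\qquad∎$$

It is convenient to allow *extended laws*, which may also put mass on $N=\infty$. We set $g_\infty=0$ on $[0,x^*)$. By Lemma 3.1 and (4.2), every extended law satisfies
$$h_\chi=\frac12-x-\frac d2\sum_{n\ge0}T_nP_n=-\frac d2\Big(\sum_{n\ge0}(T_n-\eta)P_n-\kappa\Big)\qquad\text{on }[0,x^*). \tag{4.7}$$

### 4.2. Two bounds that are uniform in the offspring law

**Lemma 4.2.** *For every offspring law, $h_\chi$ is analytic and $|h_\chi|\le C$ on*
$$\Omega=\{u:|u|<\rho,\ \operatorname{Re}u>0,\ |1-u^2|<1\}.$$

*Proof.* On $\Omega$ we have $|1-s|<1$, by (4.5) and (4.6). Also $\operatorname{Re}u^2>0$, so the two summands of $s$ in (4.5) make an angle of at most $3\pi/4$. Hence $|s|\ge c(|u|^2+\theta^2)$. Since $|d|\le C|u|$, Lemma 3.1 gives
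$$|2g_m-1|=|d|\,\Big|\Big\langle\frac{1-(1-s)^m}s\Big\rangle\Big|\le C|u|\int_0^\pi\frac{d\theta}{|u|^2+\theta^2}\le C.$$
Now average over $m$. ∎

**Lemma 4.3.** *Let $I\subset[0,x^*)$ be a compact interval of positive length. Uniformly over extended laws $\chi$, the number of zeros of $h_\chi$ in $I$ is bounded, and $\max_I|h_\chi|$ is bounded away from $0$.*

*Proof.* The set $\{x\in\mathbb C:\max_\theta|1-s|<1\}$ is open. Let $G$ be its component containing $[0,x^*)$. The series $\sum|P_n|$ converges locally uniformly on $G$. So (4.7) defines $h_\chi$ as an analytic function on $G$, and termwise convergence of the sequence $(T_n)$ implies locally uniform convergence of $h_\chi$. The extended laws are compact for termwise convergence. Hence the functions $h_\chi$ form a compact family.

No member of this family is identically zero. Indeed, $h_\chi(0)=\frac12\mathbf E(1-p_R)^N>0$ unless $N=\infty$ almost surely, and in that case $h_\chi(x)=-x$. Both claims follow from compactness and Hurwitz's theorem. ∎

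### 4.3. Counting the zeros

Let $\chi$ be an offspring law. The function $h_\chi$ is continuous on $[0,1]$, and $h_\chi(x^*)=\eta/2>0$. By Lemma 4.3 it has finitely many zeros in $[0,x^*)$.

For $\operatorname{Re}\zeta>0$, the point $u=(\zeta+\rho^{-2})^{-1/2}$ lies in $\Omega$. Let $H(\zeta)$ be the value of $h_\chi$ at this point, and let $\zeta_1,\dots,\zeta_L$ be the zeros of $H$ in $[2,\infty)$. By Lemma 4.3, they account for all but at most $C$ of the fixed points in $[0,x^*)$.

Divide $H$ by the Blaschke product with these zeros. Lemma 4.2 and the maximum principle give, for real $\zeta>0$,
$$|H(\zeta)|\le C\prod_{j=1}^L\Big|\frac{\zeta-\zeta_j}{\zeta+\zeta_j}\Big|\le C\exp\Big(-2\sum_{j=1}^L\min\Big\{\frac\zeta{\zeta_j},\frac{\zeta_j}\zeta\Big\}\Big). \tag{4.8}$$
We apply this at two points.

First, Lemma 4.3 provides a point $\zeta\in[1,2]$ with $|H(\zeta)|\ge c$. Hence $\sum_j1/\zeta_j\le C$. Since $u^2\le1/\zeta$, this proves the second inequality of the theorem.

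Next, suppose that $\mu=\mathbf E\sqrt N$ is finite. By (4.3) we have $U\le C\mu$, so (4.7) gives $h_\chi\ge\eta/2-C\mu u$ on $[0,x^*)$. Thus there is $\zeta_0\le C\mu^2$ such that $H\ge\eta/4$ on $[\zeta_0,\infty)$. Every $\zeta_j$ is smaller than $\zeta_0$, so (4.8) at $\zeta_0$ gives $\sum_j\zeta_j\le C\mu^2$. By the Cauchy–Schwarz inequality,
$$L^2\le\Big(\sum_j\zeta_j\Big)\Big(\sum_j1/\zeta_j\Big)\le C\mu^2 .$$
This proves the first inequality. ∎

## 5. Proof of Theorem 1.4

By (4.7), we need a nonincreasing sequence $(T_n)$ for which $\sum(T_n-\eta)P_n-\kappa$ has many zeros. We construct it in four steps.

1. In Lemma 5.1 we find a sequence for which this function has a double zero at $x^*$. Its decrements are eventually of order $n^{-2}$, which leaves room for perturbation.
2. In Lemma 5.2 we encode the desired zeros in one small element of a Banach algebra. The bound on its norm does not depend on the number of zeros.
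3. In Proposition 5.3 we solve a linear equation in that algebra. This gives an extended law with exactly the desired zeros.
4. In §5.4 we choose the zeros and truncate the law at $M$.

### 5.1. The unperturbed sequence

**Lemma 5.1.** *There are an integer $\ell\ge3$ and numbers $\beta,\gamma>0$, with $1-\eta>\gamma>\beta/\ell$, such that the following holds. Put*
$$t_0=t_1=1-\eta,\qquad t_n=\gamma\quad(2\le n<\ell),\qquad t_n=\beta/n\quad(n\ge\ell).$$
*Then $V_0=\sum_nt_nP_n-\kappa$ is negative on $[0,x^*)$. Moreover, $V_0=-u^2f(u)$ for $0<u\le\rho$, where $f\in\mathcal A$ and $f(0)>0$.*

*Proof.* Note that $1-\eta=\kappa p_R$. By (4.2), $V_0=Z+\gamma G_\ell+\beta A_\ell$ on $[0,x^*)$, where
$$Z=\kappa\big(p_R(2-a-b)-1\big),\qquad G_\ell=\sum_{n=2}^{\ell-1}P_n,\qquad A_\ell=-\log b-\sum_{n=1}^{\ell-1}\frac{P_n}n .$$
This formula continues $V_0$ to an element of $\mathcal A$. Since $a+b\ge p_R$, we have $Z\le-\kappa(1-p_R)^2<0$ on $[0,1]$. Also $Z'<0$, where primes denote derivatives in $x$.

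We first arrange a double zero at $x^*$. There we have $\partial_xs=\lambda s$, with $\lambda=(p_B-p_R)/\sigma>0$. So (4.1) gives
$$P_n'=-\lambda n(P_{n-1}-P_n)\qquad\text{at }x^*.$$
By Lemma 4.1, $n(P_{n-1}-P_n)\sim P_n/2$ at $x^*$. Therefore, at $x^*$ and as $\ell\to\infty$,
$$G_\ell\sim2q(0)\sqrt\ell,\qquad\frac{G'_\ell}{G_\ell}\to-\frac\lambda2,\qquad A_\ell\to0,\qquad A'_\ell=\frac1{1-x^*}+\lambda(1-P_{\ell-1})\to\frac1{1-x^*}+\lambda .$$
The conditions $V_0(x^*)=V_0'(x^*)=0$ form a linear system in $\Gamma=\gamma G_\ell(x^*)$ and $\beta$. Its coefficients converge to those of the system
$$\Gamma=-Z(x^*),\qquad\Big(\frac1{1-x^*}+\lambda\Big)\beta=-Z'+\frac\lambda2\Gamma .$$
The limiting system is nonsingular and has a positive solution $(\Gamma_\infty,\beta_\infty)$. So for large $\ell$ the two conditions have a solution with $\gamma\asymp\ell^{-1/2}$ and $\beta\asymp1$. In particular, $1-\eta>\gamma>\beta/\ell$.

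It remains to check the sign. Put $u=y/\sqrt\ell$, and let $\ell\to\infty$ with $y$ in a bounded subset of $\mathbb C$. Then $Z\to-\Gamma_\infty$. Lemma 4.1 gives $|P_n|\le Ce^{|y|^2}n^{-1/2}$ for $1\le n<\ell$, so $A_\ell\to0$ by dominated convergence. The same lemma turns $\gamma G_\ell$ into a Riemann sum. We obtain, locally uniformly in $y$,
$$V_0\to\Gamma_\infty\int_0^1\frac{e^{-y^2\tau}-1}{2\sqrt\tau}\,d\tau .$$
Both sides vanish to second order at $y=0$. Hence $V_0/y^2$ also converges locally uniformly, and its limit is negative on the whole real line. So, for any fixed $Y$ and all large $\ell$, we have $V_0/u^2<0$ for $0\le u\le Y/\sqrt\ell$.

At the remaining points of $[0,x^*)$, (4.2) and (4.3) give $\gamma G_\ell\le\gamma/d\le C/Y$ and $\beta A_\ell\le C\ell^{-1/2}$. Since $Z\le-c$, we get $V_0<0$ there too, on choosing first $Y$ and then $\ell$ large. ∎

We fix $\ell$, $\beta$, $\gamma$ and $f$ from now on.

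### 5.2. A Banach algebra

Let $\mathcal W$ be the Banach space of real power series $w(z)=\sum_{n\ge0}w_nz^n$ for which
$$\|w\|=K_0\sup_{n\ge0}\max\big\{(n+1)^{3/2}|w_n|,\ (n+1)^{5/2}|w_n-w_{n-1}|\big\}$$
is finite, where $w_{-1}=0$. It contains $\sqrt{1-z}$. If the absolute constant $K_0$ is large enough, then
$$\sup_{|z|\le1}|w(z)|\le\|w\|\qquad\text{and}\qquad\|vw\|\le\|v\|\,\|w\| .$$
To see the second inequality, split the convolution $(vw)_n$ at $k=\lfloor n/2\rfloor$. This shows that it is $O(n^{-3/2})$. For $n\ge1$, summation by parts gives
$$(vw)_n-(vw)_{n-1}=\sum_{i=0}^kv_i(w_{n-i}-w_{n-i-1})+\sum_{i=0}^{n-k-2}w_i(v_{n-i}-v_{n-i-1})+v_{k+1}w_{n-k-1},$$
which is $O(n^{-5/2})$.

**Lemma 5.2.** *Let $0<\delta\le1$, and let $\xi_1,\dots,\xi_J>0$ satisfy $\sum_j\xi_j\le\delta$. Define*
$$\Psi(\xi)=\Big(\frac\xi{\xi+\delta}\Big)^4\prod_{j=1}^J\frac{\xi-\xi_j}{\xi+\xi_j},\qquad\Lambda(z)=(1-z)\big(1-\Psi(1-z)\big)^2 .$$
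*Then $\|\Lambda\|\le K_1\sqrt\delta$ for an absolute constant $K_1$.*

*Proof.* In this proof the constants are absolute. Let $\operatorname{Re}\xi\ge0$ and $r=|\xi|>0$. Each of the $J+4$ factors of $\Psi$ has modulus at most $1$ and has the form $1-\tau/(\xi+\tau')$ with $\tau,\tau'>0$. The numbers $\tau$ sum to at most $6\delta$. For $k\ge1$, the $k$-th derivative of such a factor has modulus at most $k!\,\tau/r^{k+1}$. By Leibniz's rule, any product $\Pi$ of some of these factors satisfies
$$|1-\Pi|\le\frac{6\delta}r,\qquad|\Pi^{(k)}|\le Cr^{-k}\sum_{i=1}^k\Big(\frac\delta r\Big)^i\quad(1\le k\le3). \tag{5.1}$$

Put $\Phi(\xi)=\xi^2(1-\Psi(\xi))^2$. We claim that
$$|\Phi^{(k)}(\xi)|\le C\delta^2\max\{r,\delta\}^{-k}\qquad(0\le k\le3). \tag{5.2}$$
If $r\ge\delta$, then (5.1) gives $|(1-\Psi)^{(k)}|\le C\delta r^{-k-1}$, and (5.2) follows.

Let $r\le\delta$. By (5.1), the $k$-th derivative of the product over $j$ is $O((\delta/r^2)^k)$. That of $(\xi/(\xi+\delta))^4$ is $O(r^{4-k}\delta^{-4})$. As $1/r\le\delta/r^2$, we get
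$$|\Psi^{(k)}|\le C(r/\delta)^4(\delta/r^2)^k,$$
and the same bound holds for $\Psi^2$. So the $k$-th derivative of $\Phi-\xi^2=\xi^2(\Psi^2-2\Psi)$ has modulus at most $Cr^{6-2k}\delta^{k-4}\le C\delta^{2-k}$. This proves (5.2).

The function $\Phi(1-z)=(1-z)\Lambda(z)$ is analytic near the closed unit disc, and its coefficients are $\Lambda_n-\Lambda_{n-1}$. By (5.2), the mean moduli of its derivatives of orders $0$, $2$ and $3$ on the unit circle are $O(\delta^2)$, $O(\delta)$ and $O(1)$. Cauchy's formula now gives $|\Lambda_n-\Lambda_{n-1}|\le C\delta^2$ for $n\le2$, and
$$|\Lambda_n-\Lambda_{n-1}|\le C\min\{\delta n^{-2},n^{-3}\}\le C\sqrt\delta\,n^{-5/2}\qquad(n\ge3).$$
Since $\Lambda_n\to0$, summing gives $|\Lambda_n|\le C\sqrt\delta\,(n+1)^{-3/2}$. ∎

### 5.3. An extended law with prescribed fixed points

**Proposition 5.3.** *There is $\delta\in(0,\rho^2)$, depending only on $p_B$ and $p_R$, with the following property. For any $J$ and any $\xi_1,\dots,\xi_J>0$ with $\sum_j\xi_j\le\delta$, there is an extended law $\bar\chi$ such that*
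$$\bar\chi_\infty=\eta,\qquad\bar\chi_2\ge c,\qquad\bar\chi_n\asymp n^{-2}\quad(\ell<n<\infty), \tag{5.3}$$
*and*
$$h_{\bar\chi}(x)=\Theta(x)\,u^{11}\prod_{j=1}^J\frac{u^2-\xi_j}{u^2+\xi_j}\quad(0\le x<x^*),\qquad\text{where }c\le\Theta\le C. \tag{5.4}$$

*Proof.* Until the last paragraph, the constants do not depend on $\delta$. Assume that $K_1\sqrt\delta\le\rho^2/4$, and take $\Psi$ and $\Lambda$ from Lemma 5.2. We identify $z$ with $1-u^2$. Then $\Lambda(z)=u^2$ whenever $u^2$ is one of the $\xi_j$. The idea is to replace $u^2$ by $\Lambda$ in power series, which makes them converge in $\mathcal W$ without changing their values at these points.

*Step 1: the substitution.* Put $L_{2i}=\Lambda^i$ and $L_{2i+1}=\sqrt{1-z}\,\Lambda^i$. Then $\|L_k\|\le C(\rho/2)^k$. For $\varphi=\sum_k\varphi_ku^k\in\mathcal A$, define $\tilde\varphi=\sum_k\varphi_kL_k$. Cauchy's estimate $|\varphi_k|\le|\varphi|_\rho\,\rho^{-k}$ gives $\|\tilde\varphi\|\le C|\varphi|_\rho$.

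For $0<u\le\rho/2$ and $z=1-u^2$, put
$$\Delta=u^2-\Lambda(z)=u^2\Psi(u^2)\big(2-\Psi(u^2)\big).$$
Since $|u^{2i}-\Lambda(z)^i|\le i(\rho^2/4)^{i-1}|\Delta|$, we have
$$|\varphi(u)-\tilde\varphi(z)|\le C|\varphi|_\rho\,|\Delta| . \tag{5.5}$$

*Step 2: the error terms of Lemma 4.1.* For an integer $n_0>\ell$, let $\mathcal W_0$ be the closed ideal of series with $w_n=0$ for $n<n_0$. Put
$$\epsilon_0=\sup_{n\ge n_0}\big(|\mathcal E_{n-1}|_\rho+(n+1)|\mathcal E_n-\mathcal E_{n-1}|_\rho\big).$$
Write $\mathcal E_n=\sum_k\mathcal E_{n,k}u^k$. For $w\in\mathcal W_0$, let $w^{[k]}=\sum_{n\ge n_0}w_n\mathcal E_{n,k}z^n$. Cauchy's estimate and the identity
$$w_n\mathcal E_{n,k}-w_{n-1}\mathcal E_{n-1,k}=w_n(\mathcal E_{n,k}-\mathcal E_{n-1,k})+(w_n-w_{n-1})\mathcal E_{n-1,k}$$
give $\|w^{[k]}\|\le\epsilon_0\rho^{-k}\|w\|$. Hence
$$\mathcal Kw=\sum_{k\ge0}L_kw^{[k]}$$
defines a linear operator on $\mathcal W_0$ of norm at most $C\epsilon_0$.

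By Lemma 4.1 we can fix $n_0$, depending only on $p_B$ and $p_R$, so that this norm is at most $1/2$. Then $\|(I+\mathcal K)^{-1}\|\le2$. Rearranging an absolutely convergent double series gives
$$(w+\mathcal Kw)(z)=\sum_{n\ge n_0}w_nz^n\big(1+\tilde{\mathcal E}_n(z)\big)\qquad(|z|\le1). \tag{5.6}$$

*Step 3: the perturbation.* Define
$$\psi=\frac f{q\,(1-u^2)^{n_0}}\in\mathcal A,\qquad w=(I+\mathcal K)^{-1}\big(z^{n_0}\Lambda\tilde\psi\big),\qquad e_n=\sqrt n\,w_n .$$
Then $\|w\|\le C\sqrt\delta$. So $e_n=0$ for $n<n_0$, and
$$|e_n|\le C\sqrt\delta\,n^{-1},\qquad|e_n-e_{n-1}|\le C\sqrt\delta\,n^{-2}\qquad(n\ge1). \tag{5.7}$$

Set $T_n=\eta+t_n+e_n$. Then $T_0=T_1=1$ and $T_n\to\eta$. For $1\le n\le\ell$ we have $T_{n-1}-T_n=t_{n-1}-t_n\ge0$, and for $n=2$ this equals $1-\eta-\gamma>0$. For $n>\ell$,
$$T_{n-1}-T_n=\frac\beta{n(n-1)}+O(\sqrt\delta\,n^{-2}).$$
So for small $\delta$, $(T_n)$ is the tail sequence of an extended law $\bar\chi$ satisfying (5.3).

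*Step 4: the factorization.* By (4.7), $h_{\bar\chi}=-dV/2$, where $V=V_0+\sum_ne_nP_n$. Let $0<u\le\rho/2$. We use Lemma 4.1, then (5.5) and (5.6), and then (5.5) together with $|\Lambda(z)|\le K_1\sqrt\delta$. This gives
$$\begin{aligned}\sum_ne_nP_n&=q\sum_{n\ge n_0}w_nz^n\big(1+\mathcal E_n(u)\big)\\&=q\,z^{n_0}\Lambda(z)\tilde\psi(z)+O(\sqrt\delta\,|\Delta|)\\&=\Lambda(z)f(u)+O(\sqrt\delta\,|\Delta|).\end{aligned}$$
Since $V_0=-u^2f(u)$, it follows that
$$-V=\Delta\cdot\big(f(u)+O(\sqrt\delta)\big)\qquad(0<u\le\rho/2). \tag{5.8}$$
By Lemma 5.1, $f\asymp1$ on $[0,\rho/2]$.

On the part of $[0,x^*)$ where $u\ge\rho/2$, Lemma 5.1 gives $-V_0\asymp1$, while (4.3) and (5.7) give $|V-V_0|\le C\sqrt\delta$. For small $\delta$, the product in (5.4) lies between $1-8\delta/\rho^2$ and $1$ there.

Now fix $\delta$ small enough. Then (5.4) holds for $u\ge\rho/2$. For $u\le\rho/2$ it follows from (5.8), because $d\asymp u$, $1\le2-\Psi(u^2)\le3$ and $(u^2/(u^2+\delta))^4\asymp u^8$. ∎

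Let $\chi^M$ be the law of $\min\{N,M\}$ when $N$ has law $\bar\chi$. On $[0,x^*)$ we have
$$h_{\chi^M}-h_{\bar\chi}=\frac d2\sum_{n\ge M}T_nP_n\qquad\text{and}\qquad g_M=\frac d2\sum_{n\ge M}P_n .$$
Since $\eta\le T_n\le1$, (4.4) gives
$$0<\eta\,g_M\le h_{\chi^M}-h_{\bar\chi}\le g_M\le e^{-Mu^2}\qquad\text{on }[0,x^*). \tag{5.9}$$

### 5.4. Completing the proof of Theorem 1.4

We place the zeros in close pairs, so that $h_{\bar\chi}$ has $J$ shallow dips whose depths grow geometrically from left to right.

Let $K\ge2$ be a constant to be chosen later. The constants $c$ and $C$ below do not depend on it. For large $J$ and $1\le i\le J$, put
$$\varepsilon=\frac\delta{4J},\qquad y_i=2-\frac iJ,\qquad\varpi_i=\prod_{k\ne i}\Big(\frac{y_i-y_k}{y_i+y_k}\Big)^2 .$$
We have
$$\prod_{k\ne i}|y_i-y_k|=\frac{(i-1)!\,(J-i)!}{J^{J-1}}\ge\frac{(J-1)!}{(2J)^{J-1}}\ge(2e)^{-J},$$
so $\varpi_i\ge(8e)^{-2J}$. Define $\tau_i>0$ and $D_i$ by
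$$\tau_i^2\varpi_i=K^{i-J}(24e)^{-2J},\qquad D_i=\varepsilon^{11/2}\tau_i^2\varpi_i .$$
Then $\tau_i\le3^{-J}$ and $D_{i+1}=KD_i$.

Apply Proposition 5.3 to the $2J$ numbers $\varepsilon(y_i\pm\tau_i)$, whose sum is at most $\delta$. With $y=u^2/\varepsilon$, the product in (5.4) becomes
$$\prod_{k=1}^J\frac{(y-y_k)^2-\tau_k^2}{(y+y_k)^2-\tau_k^2}. \tag{5.10}$$
Let $I_i\subset(0,x^*)$ be the interval on which $|y-y_i|\le\tau_i$, and let $\hat x_i\in I_i$ be the point where $y=y_i$. These intervals are disjoint and are ordered from left to right. The product (5.10) is nonnegative outside their interiors.

On $I_i$, each factor of (5.10) with $k\ne i$ equals the corresponding factor of $\varpi_i$ times $1+O(J3^{-J})$. Hence $h_{\bar\chi}\ge-CD_i$ on $I_i$, and $h_{\bar\chi}(\hat x_i)\le-cD_i$.

Now take $M=K'J^2$ and $\chi=\chi^M$, where $K'$ is an integer. At $\hat x_i$ the error in (5.9) is at most $e^{-K'\delta J/4}$, whereas $D_i\ge(CK)^{-J}$. So, if $K'$ is large in terms of $K$,
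$$\begin{gathered}h_\chi>0\ \text{ on }[0,x^*)\setminus\textstyle\bigcup_i\operatorname{int}I_i,\\ h_\chi\ge-CD_i\ \text{ on }I_i,\qquad h_\chi(\hat x_i)\le-cD_i .\end{gathered} \tag{5.11}$$

*Attractive fixed points.* Between the left endpoint of $I_i$ and $\hat x_i$, the polynomial $h_\chi$ has a zero at which it changes from positive to negative. Since $g_\chi$ is nondecreasing, this fixed point is attractive. So there are at least $J$ attractive fixed points.

*Jumps.* Write $h(x;r)$ for $h_\chi(x)$ with $r$ in place of $p_R$. Increasing $b$ turns steps $0$ into steps $-1$. Differentiating $2g_m-1=\mathbf E\operatorname{sgn}S_m$ therefore gives
$$-\partial_rh(x;r)=\frac{1-x}2\sum_{m=2}^Mm\chi_m\,\mathbf P\big[S_{m-1}\in\{0,1\}\big]\ge0, \tag{5.12}$$
where the walk now has $b=r(1-x)$. We claim that
$$-\partial_rh(x;r)\asymp1\qquad\text{for }x\in\textstyle\bigcup_iI_i\text{ and }p_R-D_J\le r\le p_R. \tag{5.13}$$

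The term $m=2$ of (5.12) is $\chi_2(1-x)(1-b)\ge c$. For $m<M$, use $\mathbf P[S_{m-1}=1]\le P_m/b$ together with (4.3) and (5.3). These show that the $m$-th term is at most $Cm^{-3/2}$. For $m=M$, note that $D_J$ is exponentially small in $J$, so the value of $u$ computed with $r$ is at least $\sqrt{\varepsilon/2}$. By (4.4) this last term is at most $Me^{-(M-1)\varepsilon/2}$, which is at most $1$ for large $J$. This proves (5.13).

Put $r_i=p_R-c'D_i$. By (5.11) and (5.13), we can choose $c'\in(0,1]$, independent of $K$, so that $h(\hat x_i;r_i)<0$. For $x\in I_k$ with $k<i$, the same two estimates give
$$h(x;r_i)\ge cc'D_i-CD_i/K .$$
We now fix $K$ large enough that the right side is positive.

When $\pi_0=0$, the limit $\pi_\infty(r)$ is the smallest zero of $h(\cdot\,;r)$. By (5.12) it is nonincreasing in $r$. By (5.11) and (5.12), it avoids $[0,x^*)\setminus\bigcup_kI_k$ for all $r\le p_R$. Together with the previous paragraph, this shows that $\pi_\infty(r_i)\in I_i$.

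On $[r_{i+1},r_i]$, the monotone function $\pi_\infty$ thus takes values in both $I_i$ and $I_{i+1}$, but none in the gap between them. So it has a jump in that interval. A point lies in at most two of these intervals, so there are at least $(J-1)/2$ jumps.

For a general large $M$, apply the construction with $J=\lfloor\sqrt{M/K'}\rfloor$. ∎

### 5.5. An explicit example with at least five fixed points

The failure of the bound of three can also be checked by hand. Take
$$p_B=1,\quad p_R=0.999,\qquad\chi_2=0.99895,\quad\chi_3=0.0005,\quad\chi_{300}=0.00055 .$$
With $\bar p=1-p_R$, we have
$$\begin{aligned}g_2(x)-x&=\tfrac12\bar p^2(1-x)^2+\bar p\,x(1-x),\\ g_3(x)-x&=\tfrac12\bar p^3(1-x)^3+3\bar p\,x(1-x)^2+x(1-x)(2x-1).\end{aligned}$$
At $x=0.05$, $0.25$ and $0.4$, the function $1000\,(h_\chi-\chi_{300}g_{300})/x$ equals $-0.018$, $0.014$ and $-0.010$, to three decimal places. By (4.4), the omitted term $1000\,\chi_{300}g_{300}/x$ lies in $[0,0.004]$ at each of these points.

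So $h_\chi$ has signs $+,-,+,-,+$ at $0$, $0.05$, $0.25$, $0.4$ and $0.5$. Together with the fixed point $1$, this gives at least five fixed points.

## 6. Proof of Theorem 1.5

Put $\xi_j=u(x_j)^2$, so that $\xi_1>\dots>\xi_J$. If the constant in the hypothesis is small enough, then $\sum_j\xi_j\le\delta$. Let $\bar\chi$ be the extended law given by Proposition 5.3. By (5.4), the zeros of $h_{\bar\chi}$ in $[0,x^*)$ are exactly the $x_j$, and they are simple. We truncate $\bar\chi$ and then correct the resulting displacement of the zeros. In this section $c'$ and $C'$ may depend on the $x_j$, but not on $M$.

By Lemma 4.1, the $J$ sequences $n\mapsto P_n(x_j)$ decay at distinct exponential rates. They are therefore linearly independent on $n>\ell$. Choose $n_1,\dots,n_J>\ell$ such that the matrix $(P_{n_i}(x_j))$ is invertible. Define $\epsilon_1,\dots,\epsilon_J$ by
$$\frac{d(x_j)}2\sum_{i=1}^J\epsilon_iP_{n_i}(x_j)=h_{\chi^M}(x_j)\qquad(1\le j\le J).$$
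By (5.9), $|\epsilon_i|\le C'e^{-M\xi_J}$.

For each $i$, add $\epsilon_i$ to the tail probability $T_{n_i}$ of $\chi^M$. The weights $\bar\chi_{n_i}$ and $\bar\chi_{n_i+1}$ are positive, so for large $M$ this defines an offspring law $\chi$ on $\{2,\dots,M\}$. By (4.7), $h_\chi(x_j)=0$ for every $j$.

We check that there are no other zeros in $[0,x^*)$. Fix $x'\in(x_J,x^*)$. As in Lemma 4.3, $h_\chi\to h_{\bar\chi}$ uniformly on a complex neighbourhood of $[0,x']$ as $M\to\infty$. By Hurwitz's theorem, for large $M$ the $x_j$ are the only zeros of $h_\chi$ in $[0,x']$, and they are simple.

Since $J$ is even, the product in (5.4) is at least $c'$ on $[x',x^*)$. On that interval, (5.9) gives
$$h_\chi\ge c'u^{11}+\eta\,g_M-C'e^{-M\xi_J}.$$
By Lemma 3.1 and (4.3), $g_M\ge\frac12-Cu\sqrt M$. So at each point either $g_M\ge1/4$ or $u\ge cM^{-1/2}$. In both cases
$$h_\chi\ge c'M^{-11/2}-C'e^{-M\xi_J},$$
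which is positive for large $M$.

Finally, $h_\chi(0)>0$ and the zeros are simple. Hence $0\le g_\chi'(x_j)<1$ for odd $j$, and $g'_\chi(x_j)>1$ for even $j$. ∎

## References

[1] S. Arigapudi, Y. Heller and A. Schreiber. Heterogeneous noise and stable miscoordination. arXiv:2305.10301.

[2] V. Bala and S. Goyal. Learning from neighbours. *Review of Economic Studies*, 65(3):595–621, 1998.

[3] A. Bandyopadhyay, R. Roy and A. Sarkar. On the one dimensional "learning from neighbours" model. *Electronic Journal of Probability*, 15, 2010.

[4] B. Bollobás, K. Gunderson, C. Holmgren, S. Janson and M. Przykucki. Bootstrap percolation on Galton–Watson trees. *Electronic Journal of Probability*, 19, 2014.

[5] P. Borwein, T. Erdélyi and G. Kós. Littlewood-type problems on $[0,1]$. *Proceedings of the London Mathematical Society*, 79(1):22–46, 1999.

[6] K. Chatterjee and S. H. Xu. Technology diffusion by learning from neighbours. *Advances in Applied Probability*, 36(2):355–376, 2004.

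[7] E. Cruciani, H. A. Mimun, M. Quattropani and S. Rizzo. Phase transition of the $k$-majority dynamics in biased communication models. arXiv:2007.15306.

[8] G. Ellison and D. Fudenberg. Word-of-mouth communication and social learning. *Quarterly Journal of Economics*, 110(1):93–125, 1995.

[9] S. Janson. On percolation in random graphs with given vertex degrees. *Electronic Journal of Probability*, 14:86–118, 2009.

[10] T. Johnson, M. Podder and F. Skerman. Random tree recursions: which fixed points correspond to tangible sets of trees? arXiv:1808.03019.

[11] M. Podder and A. Sarkar. Learning models on rooted regular trees with majority update policy: convergence and phase transition. arXiv:2405.12418, 2024.

[12] A. Shapira. Metastable behavior of bootstrap percolation on Galton–Watson trees. arXiv:1706.08390.
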